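# Exactly Fair Grading for Randomized Exams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a randomized exam can be graded so that the draw of questions gives no student any advantage over a classmate. Each of $n$ students answers $d$ random questions from a bank of $m$, under the Rasch model with unknown, bounded abilities and difficulties. A grading rule is *ex-post equitable* if, on the realized assignment, students of equal ability have exactly the same grade distribution. This is Lord's equity requirement, which cannot be met by converting individual scores on non-parallel tests. We show that it can be met by using the answers of the whole class, and that the threshold is $\min(d,nd^2/m)=\Theta(\log n)$. Above the threshold we construct an accurate rule that is exactly equitable and gives abler students stochastically higher grades. Below it, for $m\ge 8d$ and typical difficulties, every equitable rule gives the best and the worst student essentially the same expected grade. When $\min(d,nd/m)\ge C\log n$, our grades also estimate each student's average on the full bank with exponentially small ex-post bias. For short exams in this range, exact equity of expected grades is compatible with the Cramér–Rao error, including its leading constant.

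## 1 Introduction

Instructors deter cheating by giving each student a different random sample of a question bank. Some students then receive harder exams than others. Chen, Hartline and Zoeter (2023) observed that simple averaging is fair only before the questions are drawn, and they asked for grading rules that remain fair afterwards. They proposed a rule based on maximum likelihood, proved that the estimator is consistent, and found in simulations that the rule greatly reduces ex-post bias.

Consistency does not answer the complaint of a student who drew hard questions. Simple averaging is also consistent. The student wants to know that an equally able classmate with easier questions had no better chance of passing, or of getting an A. In psychometrics this requirement is called *equity*. Lord (1980, Chapter 13) showed that no conversion of test scores achieves it unless the tests are parallel or perfectly reliable. Test equating has therefore worked with approximate or weakened versions of it.

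This paper determines when equity can be achieved exactly. A randomized exam has a resource that a score conversion does not use: one student's grade may depend on the answers of her classmates. We show that this resource suffices for exams of logarithmic length, and that it does not suffice for shorter ones.

**Results.** Merits are assumed to have range at most a fixed, known $\alpha$, on which the constants depend. Let
$$\Delta=\min(d,\ nd^2/m),\qquad \kappa=\min(d,\ nd/m).$$
Up to a constant factor, $\Delta$ is the expected number of a student's questions that some classmate also receives.

1. *Exact equity is possible* if $\Delta\ge C\log n$ (Theorem 4). On every assignment, equally able students have identical grade distributions, and abler students have stochastically higher grades. On a random assignment, each grade is within total variation $e^{-c\Delta}$ of the grade on a common exam with $\Theta(\Delta)$ questions.
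2. *The grades can be put on the scale of the full bank* if $\kappa\ge C\log n$ (Theorem 10). Equity remains exact, the ex-post bias is $e^{-c\kappa}$, and the ex-post error is $O(1/\kappa)$. Simple averaging generally has ex-post bias of order $1/d$.
3. *Exact equity of expected grades costs no accuracy* if, in addition, $d$ is small compared with $n$ and $m$ (Theorem 11). A deterministic rule has it, with ex-post error within a factor $1+\varepsilon$ of the Cramér–Rao bound for known difficulties.
4. *The logarithm is necessary* (Theorem 12 and Corollary 13). If $\Delta\le c\log n$ and $m\ge 8d$, then for typical difficulties an equitable rule gives all students the same expected grade up to $n^{-1/4}$. The bound on $d$ applies to every design in which no question goes to more than half of the class. It holds even if the difficulties are known and equity may fail by an exponentially small amount.

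**Illustrative Example.** Take three students $o,1,2$ of ability $0$. Students $o$ and $1$ answer a question of difficulty $0$, and students $o$ and $2$ answer a question of difficulty $\log 3$. Give student $i\in\{1,2\}$ a coin. It shows heads if she is right and $o$ is wrong on their common question, tails in the opposite case, and is blank otherwise. A coin that is not blank has odds $e^{u_i-u_o}$, whatever the difficulty. Awarding a point for heads is nevertheless unfair, since the two students get it with probabilities $1/4$ and $3/16$.

Now award the point only if *neither* coin is blank. Both students get it with probability $3/32$. For general merits, student $i$ gets it with probability $\sigma e^{u_i}/(e^{u_i}+e^{u_o})$. The factor $\sigma$ is unknown, but it is the same for both. The chance of failure has been shared equally.

Two obstacles arise in a real exam. Most pairs of students may have no common question, so we make coins from paths in the exam result graph. More seriously, the coins of different students then read the same answers, so the failure of one student's coins biases the coins of another. We remove this bias exactly with a signed correction. We then show that the correction can be implemented with genuine probabilities, provided that failure is checked on only a random half of the data.

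**Related Work.** The model, the benchmark, and the notions of ex-post bias and error are those of Chen, Hartline and Zoeter (2023). For bounded merits and $m\ge n$, they prove consistency when $nd/m$ is roughly $\log^3(n+m)$. Later work sharpened estimation in the Rasch and Bradley–Terry–Luce models. Yang and Ma (2024) estimate difficulties by randomly pairing answers. Yang and Ma (2026) give entrywise bounds on every comparison graph of logarithmic algebraic connectivity, and Han, Luo and Xu (2026) study inference on general graphs. These results bound estimation errors or approximate their distributions. They do not make two grade distributions equal.

In test equating, Morris (1982) weakened Lord's requirement to equality of means, now called first-order equity; see Brennan (2010). Local equating (van der Linden, 2011) approximates equity with conversions that depend on a proxy for ability. Our results do not contradict Lord's theorem, because both our grades and their common distribution depend on the whole class. In econometrics, Dhaene and Weidner (2023) and Beyhum, Dhaene, Pakel and Weidner (2026) correct bias to high order in panel models. The latter obtain exponentially small bias for population averages. Our requirement that abler students do no worse is a form of meritocratic fairness (Joseph et al., 2016).

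Several of our tools come from elsewhere. Cancelling a parameter by comparing two answers goes back to Rasch (1960). Exact simulation from coins is the subject of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Dughmi, Hartline, Kleinberg and Niazadeh (2017) used it to obtain exact incentive compatibility, and Fotakis, Kalavasis and Tzamos (2022) used it to sample from pairwise comparisons. Those procedures may request an unbounded number of fresh samples, while an exam is taken once. We also use the second moment method for paths (Benjamini, Pemantle and Peres, 1998), consistent selection by a random order (Broder, 1997), and the difference estimator of survey sampling (Cassel, Särndal and Wretman, 1976). To our knowledge, the method for sharing failures (Lemmas 7 and 8) and the threshold are new.

## 2 Model

There is a set $S$ of $n\ge2$ students and a bank $Q$ of $m$ questions. An unknown merit vector $u\in\mathbb R^{S\cup Q}$ gives abilities and difficulties. The answers $w_{ij}\in\{0,1\}$ are independent, with
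$$\Pr[w_{ij}=1]=P_{ij}=f(u_i-u_j),\qquad f(x)=\frac1{1+e^{-x}}.$$
Fix $\alpha>0$ and let $\mathcal U=\{u:\max u-\min u\le\alpha\}$. Put $\eta=f(-\alpha)$, so that $\eta\le P_{ij}\le1-\eta$ on $\mathcal U$.

The *task assignment graph* $G$ joins each student to her $d$ questions. Under the distribution $\mathcal B(n,m,d)$, these sets of questions are independent and uniform. The *exam result graph* directs the edge $ij$ from $i$ to $j$ if $w_{ij}=1$, and from $j$ to $i$ otherwise.

**Definition 1 (Grading Rule).** A grading rule maps the exam result graph, and possibly its own randomness, to grades $\mathrm{alg}_i\in[0,1]$ for $i\in S$. We write $\mathbb E_w$ for expectation over the answers and the rule's randomness, with $G$ fixed.

**Definition 2 (Benchmark, Bias and Error).** The benchmark is $\mathrm{opt}_i=\frac1m\sum_jP_{ij}$. The ex-post bias is $(\mathbb E_w[\mathrm{alg}_i]-\mathrm{opt}_i)^2$. The ex-post error is $(\mathrm{alg}_i-\mathrm{opt}_i)^2$.

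**Definition 3 (Ex-post Equity and Envy-Freeness).** Fix $G$. A rule is *equitable* on $G$ if $\mathrm{alg}_i$ and $\mathrm{alg}_{i'}$ have the same distribution whenever $u\in\mathbb R^{S\cup Q}$ has $u_i=u_{i'}$. It is *envy-free* on $G$ if $\mathrm{alg}_i$ stochastically dominates $\mathrm{alg}_{i'}$ whenever $u\in\mathcal U$ has $u_i\ge u_{i'}$. It is equitable, or envy-free, *in expectation* if the corresponding relation holds between the expected grades.

Equity and envy-freeness survive any fixed monotone conversion to letter grades.

**Example (Simple Averaging).** Let $v_i=\frac1m\sum_jP_{ij}(1-P_{ij})$. On average over $G\sim\mathcal B(n,m,d)$, simple averaging has variance $v_i/d$ and ex-post bias $\frac{m-d}{d(m-1)}\mathrm{Var}_j(P_{ij})$. Its expected ex-post error is the sum of the two. The variance term is also the Cramér–Rao bound for known difficulties, since the exam has Fisher information $dv_i$ about $u_i$ and $\partial\,\mathrm{opt}_i/\partial u_i=v_i$.

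## 3 Method

Fix a reference student $o$. The rule makes coins that compare each student with $o$, turns them into an exactly equitable raw score, and converts the raw score to the scale of the benchmark.

### 3.1 Blocks

Let $\lambda\in(0,1/8]$ and $p=\lambda d/m$. We take $\lambda=1/8$ except in Theorem 11.

For each student, independently draw a red count and a blue count from the multinomial distribution with $m$ trials and probabilities $p,p,1-2p$. If every student's two counts sum to at most $4\lambda d$, color that many of her edges red and blue, uniformly at random. Otherwise color nothing.

Let $D=D(\alpha)\ge\eta^{-6}$ be such that $32\eta^{-2}(1+\log_2x)^2\le\sqrt x$ for all $x\ge D$. Choose a positive integer
$$K\le \frac{\eta^6\lambda^2\Delta}{2D},\tag{1}$$
and fix $K$ disjoint sets of $m'=\lfloor m/K\rfloor$ questions. The red edges at the $b$-th set form *red block* $b$, and the blue edges there form *blue block* $b$. Put $a_1=\eta^3pm'$ and $a_2=\eta^3pn$. Since $m'\ge m/(2K)$, condition (1) gives $a_1\ge D$ and $a_1a_2\ge D$. Let $L$ be the least positive integer with $(a_1a_2)^L\ge n$.

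### 3.2 Path Coins

For each block and each student $i\ne o$, consider the simple paths of $2L$ edges between $i$ and $o$ in that block. Put them in an independent uniformly random order.

For answers $w$, let $\mathcal D(w)$ be the set of these paths that are directed, either from $i$ to $o$ or from $o$ to $i$. Let $w^\gamma$ denote $w$ with the path $\gamma$ reversed. The *coin* of $i$ in the block is *active* if $\mathcal D(w)$ is nonempty and its first element $\gamma$ is also the first element of $\mathcal D(w^\gamma)$. An active coin shows *heads* if $\gamma$ points from $i$ to $o$, and *tails* otherwise. To *flip* it is to replace $w$ by $w^\gamma$.

We write $\Omega$ for the colors and the orders. They are independent of the answers.

### 3.3 Raw Score

This step uses only the red blocks.

**Definition of Notations.**

- $q=\eta^2/66$ bounds from below the probability of each side of a coin.
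- $h=\lceil qK/4\rceil$ is the required number of heads and of tails.
- $\rho_0=8/q$ and $\Lambda=(1+\rho_0)^2$.
- $t=\lfloor h/8\rfloor$, and $r=\lfloor t/(8\Lambda\log(4\Lambda))\rfloor$ is the length of the simulated exam.
- $\delta=(K+1)(e^{-t/(8\Lambda)}+e^{-h/10})$.

With $y=(1+z)/\Lambda$, define
$$\Psi(z)=\sum_{\ell=r}^t\binom t\ell y^\ell(1-y)^{t-\ell},\qquad R_k(z)=\binom rk\frac{z^k}{(1+z)^r}\Psi(z)\quad(0\le k\le r).$$
Since $(1+z)^r$ divides $\Psi$, each $R_k$ is a polynomial of degree at most $t$.

**Audit.** A set $J$ of red blocks *passes* if every student $i\ne o$ has at least $h$ heads and at least $h$ tails among her coins in $J$. Let $\chi(w)$ be the fraction of the $2^K$ sets $J$ that pass.

**Correction.** Suppose student $i\ne o$ has $M$ active coins, of which $s$ show heads. Her *cell* is the set of $2^M$ outcomes obtained by flipping subsets of these coins. Write $s(w')$ for her number of heads in outcome $w'$, and $[z^s]$ for the coefficient of $z^s$. Define
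$$W(z)=\sum_{w'\in\text{cell}}\chi(w')z^{s(w')},\qquad T_k=\binom Ms^{-1}[z^s]\big(R_k(z)W(z)\big).$$
For $i=o$, put $T_k=\chi(w)R_k(1)$.

**Score.** Draw the raw score $A_i\in\{0,\dots,r\}$ with
$$\Pr[A_i=k\mid w]=\frac{T_k+\delta}{1+(r+1)\delta}\qquad(1\le k\le r),\tag{2}$$
and give the remaining probability to $0$. Lemma 8 shows that this is a probability distribution.

### 3.4 Grading Rules

**Raw Rule.** Give student $i$ the grade $A_i/r$.

**Calibrated Rule.** For each question $j$, take its first $r$ blue neighbors $l_1,\dots,l_r$ other than $o$, and the first $r$ blue blocks $b_1,\dots,b_r$ whose question sets omit $j$. *Trial* $k$ of question $j$ shows

- heads, if the coin of $l_k$ in block $b_k$ shows tails and $w_{l_kj}=1$;
- tails, if that coin shows heads and $w_{l_kj}=0$;
- blank, otherwise.

If $j$ has too few blue neighbors, all its trials are blank.

For a sequence $\xi$ of $r$ coins, let $N_j(\xi)$ be the number of positions where $\xi$ and the trials of $j$ *agree*, that is, are both heads or both tails. Let $g_j(\xi)$ be the fraction of these positions that are heads, with $g_j=0$ if $N_j=0$. Let $\xi_i$ be a uniformly random sequence of $A_i$ heads and $r-A_i$ tails. The grade is
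$$\mathrm{alg}_i=\frac1m\sum_{j\in Q}g_j(\xi_i).$$

**Deterministic Rule.** Let $\mathrm{alg}^*_i$ be the average of the calibrated grade over the rule's randomness and over all orientations of $G$ with the observed out-degrees.

## 4 Theory

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\lambda$ and may change from line to line. The symbol $\mathbb E_G$ refers to $G\sim\mathcal B(n,m,d)$.

### 4.1 Exact Equity

**Theorem 4 (Exact Equity).** *Suppose $\Delta\ge C\log n$, and take the largest $K$ allowed by (1). Then $r\ge c\Delta$, and the raw rule is equitable and envy-free on every $G$. Moreover, for every $u\in\mathcal U$,*
$$\mathbb E_G\sum_{i\in S}d_{\mathrm{TV}}\Big(\mathrm{Law}(A_i\mid G),\ \mathrm{Bin}\big(r,f(u_i-u_o)\big)\Big)\le e^{-c\Delta}.$$

Lemmas 5 and 6 show that the coins have the right odds and are often active. Lemma 7 shows that the correction gives every student the same unknown factor. Lemma 8, the main step, shows that the correction is nearly nonnegative on *every* outcome. Lemma 9 compares the raw score with a sample of the student's own coins.

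**Lemma 5 (Coin Odds).** *Fix $G$ and $\Omega$. Flipping a coin of student $i$ is an involution on the outcomes where that coin is active, and it exchanges heads and tails. For every $u\in\mathbb R^{S\cup Q}$, a heads outcome is $e^{u_i-u_o}$ times as likely as its flip.*

*Proof.* The condition for being active is symmetric in $w$ and $w^\gamma$. An edge points from $v$ to $v'$ with odds $e^{u_v-u_{v'}}$, and these odds telescope along $\gamma$. ∎

In the *ideal coloring*, each student-question pair is independently red with probability $p$ and blue with probability $p$. We can generate $G\sim\mathcal B(n,m,d)$ together with its colors as follows. Draw the ideal coloring. If no student has more than $4\lambda d$ colored pairs, extend each student's set uniformly to $d$ questions. Otherwise discard the colors and draw $G$ afresh. By the Chernoff bound, the actual and ideal colorings differ with probability at most
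$$ne^{-2\lambda d/3}\le ne^{-K}.\tag{3}$$

**Lemma 6 (Coin Activity).** *Let $u\in\mathcal U$. Under the ideal coloring, each coin shows heads with probability at least $q$, and tails with probability at least $q$.*

*Proof.* Let $X(w)=|\mathcal D(w)|$. A path $\gamma\in\mathcal D(w)$ is first in both $\mathcal D(w)$ and $\mathcal D(w^\gamma)$ with probability $1/|\mathcal D(w)\cup\mathcal D(w^\gamma)|$. These events are disjoint for different $\gamma$. By Cauchy–Schwarz,
$$\Pr[\text{active}]\ge\mathbb E\sum_{\gamma\in\mathcal D(w)}\frac1{X(w)+X(w^\gamma)}\ge\frac{(\mathbb EX)^2}{\mathbb E\sum_{\gamma\in\mathcal D(w)}\big(X(w)+X(w^\gamma)\big)}\ge\frac{(\mathbb EX)^2}{(1+e^\alpha)\,\mathbb EX^2}.$$
The last step substitutes $w^\gamma$ for $w$, which changes probabilities by a factor at most $e^\alpha$. We have $1+e^\alpha=1/\eta$, and by Lemma 5 an active coin shows each side with probability at least $\eta$. It therefore suffices to prove $\mathbb EX^2\le66(\mathbb EX)^2$. We prove this inequality for the number $X_+$ of paths directed from $i$ to $o$. The other direction is symmetric, and Minkowski's inequality combines the two.

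First, if $L\ge2$ then
$$32\eta^{-2}L^2\le\min(n,m').\tag{4}$$
Indeed, in this case $n>a_1a_2\ge D$ and $m'\ge a_1\ge D$. If $m'\le\sqrt n$, then $a_1a_2=a_1^2n/m'\ge\sqrt n$, so $L=2$. Otherwise $\min(n,m')\ge\sqrt n$ and $L\le1+\log_2n$. In both cases (4) follows from the choice of $D$.

Consider all sequences $(x_0=i,x_1,\dots,x_{2L}=o)$ that alternate between students and questions of the block, with repetitions allowed. Give a sequence the weight $\prod_k p\,f(u_{x_{k-1}}-u_{x_k})$. For a simple sequence, this is the probability that it is a directed path. Let $Z$ be the total weight, and let $\nu$ be the distribution proportional to the weights.

Changing one internal vertex changes the weight by a factor at most $\eta^{-2}$. Hence, given all other positions, an internal position takes any specified value with $\nu$-probability at most $\eta^{-2}/m'$ if it is a question, and at most $\eta^{-2}/n$ if it is a student. There are $L^2$ pairs of positions on the same side. By (4), a sequence is simple with probability at least $1/2$; for $L=1$ it is always simple. Thus $\mathbb EX_+\ge Z/2$.

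Two simple sequences with $k$ common directed edges are both directed paths with probability at most the product of their weights times $(\eta p)^{-k}$. Therefore
$$\mathbb EX_+^2\le Z\,\mathbb EX_+\cdot\max_{\gamma\text{ simple}}\sum_{F\subseteq\{1,\dots,2L\}}(\eta p)^{-|F|}\,\nu[\text{all steps in }F\text{ are directed edges of }\gamma].$$
Split $F$ into maximal runs of consecutive steps. Different runs occupy disjoint positions. Since $\gamma$ is simple, one vertex of a run determines all its vertices. The runs contribute the following factors.

- A run of length $\tau<2L$ that starts at position $0$ fixes $\lceil\tau/2\rceil$ questions and $\lfloor\tau/2\rfloor$ students. Its factor is at most $a_1^{-\lceil\tau/2\rceil}a_2^{-\lfloor\tau/2\rfloor}\le(a_1a_2)^{-\lfloor\tau/2\rfloor}$. The sum over $\tau\ge0$ is at most $4$. The same holds for a run that ends at position $2L$.
- An interior run of length $\tau\ge1$ requires $L\ge2$. It has at most $2L$ locations and $2L$ choices of first vertex, and it fixes $\tau+1$ internal positions. One student position contributes $\eta^{-2}/n$. Among the other $\tau$ positions, questions are at least as numerous as students, and there are at least $\lfloor(\tau-1)/2\rfloor$ students. Together with $(\eta p)^{-\tau}$, they contribute at most $(a_1a_2)^{-\lfloor(\tau-1)/2\rfloor}$. The sum for one interior run is at most $16L^2\eta^{-2}/n\le1/2$. The sum over any number of interior runs is therefore at most $2$.
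- The run of all $2L$ steps contributes at most $\eta^2n(a_1a_2)^{-L}\le1$.

The sum over $F$ is at most $4\cdot4\cdot2+1=33$. Hence $\mathbb EX_+^2\le66(\mathbb EX_+)^2$. ∎

In the next three lemmas, $G$ and $\Omega$ are fixed and arbitrary. Put $\sigma=\mathbb E[\chi(w)]$. This number depends on $G$, $\Omega$ and $u$, but not on the student being graded.

**Lemma 7 (Common Factor).** *For every $u\in\mathbb R^{S\cup Q}$, every student $i$ and every $k$,*
$$\mathbb E[T_k]=\sigma R_k(e^{u_i-u_o}).$$

*Proof.* For $i=o$ this is the definition. Let $i\ne o$ and $x=e^{u_i-u_o}$. By Lemma 5, the cells of $i$ partition the red outcomes, and within a cell the $M$ coins are independent with odds $x$.

If $\chi(w')>0$, then $i$ has at least $h$ heads and $h$ tails in $w'$. So $W$ has terms only in degrees $h,\dots,M-h$. Since $t\le h/2$,
$$R_kW\text{ has terms only in degrees between }h\text{ and }M-h/2.\tag{5}$$
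In particular it has no term of degree above $M$. Therefore
$$\mathbb E[T_k\mid\text{cell}]=\sum_{s=0}^M\frac{x^s\,[z^s](R_kW)}{(1+x)^M}=R_k(x)\frac{W(x)}{(1+x)^M}=R_k(x)\,\mathbb E[\chi\mid\text{cell}].$$
Averaging over cells gives the claim. ∎

**Lemma 8 (Positivity).** *If $|z|=\rho\le\rho_0$ and $\omega=|1+z|/(1+\rho)$, then*
$$\omega^t\,|1-\Psi(z)|\le e^{-t/(8\Lambda)}.\tag{6}$$
*Moreover, for every $i\ne o$ and every outcome, there are numbers $\pi_0,\dots,\pi_r$ with $\sum_k|T_k-\pi_k|\le\delta$ and*
$$0\le\pi_k\le\binom rk\binom{M-r}{s-k}\Big/\binom Ms .$$
*If $M<r$, the last display is to be read as $\pi_k=0$.*

The upper bounds form a hypergeometric distribution, so $\sum_k\pi_k\le1$. It follows that $T_k\ge-\delta$ and $\sum_{k\ge1}T_k\le1+\delta$, so (2) is a probability distribution. For $i=o$ the same holds with $\pi_k=T_k\in[0,\binom rk2^{-r}]$.

*Proof.* We have $\mathrm{Re}(1+z)=1+\rho-\frac12(1+\rho)^2(1-\omega^2)$ and $(1+\rho)^2\le\Lambda$. Hence
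$$|1-y|^2=1-\frac{2(1+\rho)}\Lambda+\frac{(1+\rho)^2(1-\omega^2)}\Lambda+\frac{\omega^2(1+\rho)^2}{\Lambda^2}\le2-\frac1\Lambda-\omega^2.$$
By the AM–GM inequality, $\omega|1-y|\le1-\frac1{2\Lambda}$. Also $\omega|y|\le1$. Therefore
$$\omega^t|1-\Psi(z)|\le\sum_{\ell<r}\binom t\ell\Big(1-\frac1{2\Lambda}\Big)^{t-\ell}\le(4\Lambda)^r\Big(1-\frac1{2\Lambda}+\frac1{4\Lambda}\Big)^t\le e^{-t/(8\Lambda)},$$
by the choice of $r$. This proves (6).

If $W=0$ or $s\notin[h,M-h/2]$, then all $T_k$ vanish by (5), and we take $\pi_k=0$. Otherwise $M\ge2h$, and $\rho=s/(M-s)$ satisfies $0<\rho\le2K/h\le\rho_0$. Since $s$ is a mode of $\mathrm{Bin}(M,s/M)$, we have $\binom Ms\rho^s\ge(1+\rho)^M/(M+1)$. Cauchy's estimate then gives, for every polynomial $F$,
$$\binom Ms^{-1}\big|[z^s]F\big|\le(K+1)\frac{\max_{|z|=\rho}|F(z)|}{(1+\rho)^M}.\tag{7}$$

Let $J$ be a uniformly random set of red blocks, and let $M_J$ be the number of active coins of $i$ outside $J$. Whether $J$ passes does not depend on the answers outside $J$. Hence
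$$W(z)=\mathbb E_J\big[W_J(z)(1+z)^{M_J}\big],$$
where $W_J$ lies coefficientwise between $0$ and $(1+z)^{M-M_J}$. Call $J$ *balanced* if $M_J\ge M/4$. A balanced $J$ has $M_J\ge h/2\ge r+t$. By Hoeffding's inequality, $J$ is unbalanced with probability at most $e^{-M/8}\le e^{-h/4}$. Define
$$\pi_k=\binom Ms^{-1}[z^s]\ \mathbb E_J\Big[\mathbf 1\{J\text{ balanced}\}\binom rkz^kW_J(z)(1+z)^{M_J-r}\Big].$$
The coefficientwise bounds on $W_J$ give the stated bounds on $\pi_k$.

It remains to bound $T_k-\pi_k$. A balanced $J$ contributes the polynomial
$$\binom rkz^kW_J(z)(1+z)^{M_J-r}\big(\Psi(z)-1\big).$$
On $|z|=\rho$, its modulus is at most $\binom rk\rho^k(1+\rho)^{M-r}\omega^t|1-\Psi(z)|$. By (6), the maximum moduli sum over $k$ to at most $(1+\rho)^Me^{-t/(8\Lambda)}$.

An unbalanced $J$ contributes $R_kW_J(1+z)^{M_J}$. On the same circle, $|W_J(1+z)^{M_J}|\le(1+\rho)^M$ and
$$\sum_k\max|R_k|\le\sum_{\ell\ge r}\binom t\ell\Big(\frac{1+\rho}\Lambda\Big)^\ell2^{t-\ell}\le3^t.$$
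Now (7) gives
$$\sum_k|T_k-\pi_k|\le(K+1)\big(e^{-t/(8\Lambda)}+3^{h/8}e^{-h/4}\big)\le\delta.\qquad∎$$

For $i\ne o$, let $\xi_i^0$ be a uniformly random ordered sample, without replacement, of $r$ of her active red coins. If $M<r$, let $\xi_i^0$ be entirely blank. For $i=o$, let it consist of $r$ fair coins. Since $M$ is constant on each cell, the following holds for every $u$: given that $\xi_i^0$ is not blank, its entries are independent with odds $e^{u_i-u_o}$.

**Lemma 9 (Coupling).** *Let $u\in\mathcal U$. The sequences $\xi_i$ and $\xi_i^0$ can be coupled, given the red answers, so that*
$$\Pr[\xi_i\ne\xi_i^0]\le\zeta:=1-\sigma+(r+3)\delta.$$
*If $K\ge C\log n$, then the average of $\zeta$ over $G\sim\mathcal B(n,m,d)$ and $\Omega$ is at most $e^{-cK}$.*

*Proof.* Given the red answers, each sequence is uniform conditional on its number of heads. By Lemma 8, $\xi_i^0$ is non-blank with $k$ heads with probability at least $\pi_k$. Also $A_i=k$ with probability at least $\pi_k/(1+(r+1)\delta)$. For $k\ge1$ this follows from $T_k+\delta\ge\pi_k$, and for $k=0$ from $1+\delta-\sum_{k\ge1}T_k\ge\pi_0$.

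Let $x=e^{u_i-u_o}\le e^\alpha\le\rho_0$. Applying (6) at $z=x$ gives $\Psi(x)\ge1-\delta$. Since $\sum_kR_k=\Psi$, Lemmas 7 and 8 give
$$\mathbb E\sum_k\pi_k\ge\sigma\Psi(x)-\delta\ge\sigma-2\delta.$$
The two sequences can therefore be made equal with probability at least $\sigma-(r+3)\delta$.

Under the ideal coloring, the $K$ red coins of one student are independent. By Lemma 6, her number of heads in a random $J$ is a sum of independent indicators with mean at least $qK/2$. The same holds for tails. The Chernoff bound, a union bound and (3) give
$$\mathbb E[1-\sigma]\le2ne^{-qK/16}+ne^{-K}.$$
This quantity and $(r+3)\delta$ are both exponentially small in $K$ when $K\ge C\log n$. ∎

*Proof of Theorem 4.* The definitions give $r\ge cK\ge c\Delta$. Fix $G$ and $\Omega$. By (2) and Lemma 7, for $1\le k\le r$,
$$\Pr[A_i\ge k]=\frac{\sigma\,\Psi(e^{u_i-u_o})\Pr\big[\mathrm{Bin}(r,f(u_i-u_o))\ge k\big]+(r-k+1)\delta}{1+(r+1)\delta}.$$
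For a fixed merit vector, the right side depends on $i$ only through $u_i$. This proves equity.

For $0<x\le\rho_0$, the value $\Psi(x)=\Pr[\mathrm{Bin}(t,(1+x)/\Lambda)\ge r]$ is nonnegative and nondecreasing in $x$. So for $u\in\mathcal U$, the right side is at least as large for an abler student. This proves envy-freeness. Both properties are preserved by averaging over $\Omega$.

By Lemma 9, given $G$ and $\Omega$, the law of $A_i$ is within $\zeta$ of the stated binomial. Average over $G$ and $\Omega$, sum over $i$, and absorb the factor $n$ into the exponent. ∎

### 4.2 Accuracy on the Benchmark

In this subsection we take $K=\lfloor\eta^6\lambda^2\kappa/(2D)\rfloor$. This satisfies (1), because $\kappa\le\Delta$.

**Theorem 10 (Equity with Exponentially Small Bias).** *Suppose $\kappa\ge C\log n$. The calibrated rule is equitable and envy-free on every $G$. For every $u\in\mathcal U$,*
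$$\mathbb E_G\sum_{i\in S}\big(\mathbb E_w[\mathrm{alg}_i]-\mathrm{opt}_i\big)^2\le e^{-c\kappa},\qquad\max_{i\in S}\ \mathbb E_G\mathbb E_w(\mathrm{alg}_i-\mathrm{opt}_i)^2\le\frac C\kappa.$$

*Proof.* Given $G$ and $\Omega$, the raw scores are independent of the blue answers, and the same function $\frac1m\sum_jg_j$ is applied to every student. Changing an entry of $\xi$ from tails to heads cannot decrease any $g_j$. Uniform sequences with different numbers of heads can be coupled monotonically. Equity and envy-freeness therefore pass from the raw scores to the grades.

Fix $i$, and write $N_j=N_j(\xi_i^0)$ and $g_j^0=g_j(\xi_i^0)$. Given $G$ and $\Omega$, the trials of question $j$ use disjoint sets of blue edges. They are thus independent of each other and of $\xi_i^0$. By Lemma 5, trial $k$ has odds $e^{u_o-u_{l_k}}e^{u_{l_k}-u_j}=e^{u_o-u_j}$ of heads against tails. Given the set of agreeing positions, these positions are therefore independent with odds $e^{u_i-u_j}$. So for every $u\in\mathbb R^{S\cup Q}$,
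$$N_jg_j^0\sim\mathrm{Bin}(N_j,P_{ij})\quad\text{given }G,\ \Omega\text{ and }N_j.\tag{8}$$

Now let $u\in\mathcal U$ and $G\sim\mathcal B(n,m,d)$. Under the ideal coloring, the number of blue neighbors of $j$ other than $o$ is binomial with mean $(n-1)p\ge\lambda\kappa/2\ge2K$. It is less than $r$ with probability at most $e^{-K/4}$. Given at least $r$ such neighbors, the trials are independent, and by Lemma 6 each shows either side with probability at least $q\eta$. Their number of agreements with any fixed sequence of heads and tails then dominates $\mathrm{Bin}(r,q\eta)$.

To apply this to $\xi_i^0$, replace it, when it is blank, by fresh independent coins with odds $e^{u_i-u_o}$. The resulting sequence is independent of $G$, $\Omega$ and the blue answers. By Lemma 9, it differs from $\xi_i^0$ with probability at most $e^{-cK}$. Using (3), (8) and $r\ge cK$, we obtain
$$\Pr[N_j=0]\le e^{-cK},\qquad\mathbb E(g_j^0-P_{ij})^2\le\mathbb E\frac1{N_j+1}\le\frac CK.\tag{9}$$

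By (8) and Lemma 9,
$$\big|\mathbb E[\mathrm{alg}_i\mid G,\Omega]-\mathrm{opt}_i\big|\le\zeta+\frac1m\sum_j\Pr[N_j=0\mid G,\Omega].$$
The right side has mean at most $e^{-cK}$. The left side is at most $1$, so it bounds its own square. Jensen's inequality over $\Omega$ and a sum over $i$ give the bias bound. By convexity, the expected error is at most $\mathbb E\zeta+\frac1m\sum_j\mathbb E(g_j^0-P_{ij})^2\le C/K$. ∎

The calibrated rule loses a large constant factor in error. The deterministic rule recovers all of it.

**Theorem 11 (Equity in Expectation at No Cost).** *For every $\varepsilon>0$ there are $\lambda$, $c$ and $C$, depending only on $\alpha$ and $\varepsilon$, such that the following holds when $\kappa\ge C\log n$ and $d\le c\min(n,m)$. The deterministic rule is equitable and envy-free in expectation on every $G$, and it satisfies the bias bound of Theorem 10. For every $u\in\mathcal U$ and every student $i$,*
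$$\mathbb E_G\mathbb E_w(\mathrm{alg}_i^*-\mathrm{opt}_i)^2\le(1+\varepsilon)\frac{v_i}d.$$

*Proof.* Given $G$, an orientation has probability proportional to $\exp(\sum_xu_x\deg^+_x)$. It is therefore uniform given its out-degrees, and $\mathrm{alg}_i^*=\mathbb E[\mathrm{alg}_i\mid G,\deg^+]$. The two rules have the same expected grades, which proves everything except the error bound.

The out-degree vector is also a complete statistic, because distinct exponentials are linearly independent. So if a statistic $U$ has $\mathbb E_wU=0$ for every $u$, then $\mathbb E[U\mid G,\deg^+]=0$. Jensen's inequality then gives
$$\|\mathrm{alg}_i^*-\mathrm{opt}_i\|\le\|\mathrm{alg}_i+U-\mathrm{opt}_i\|,$$
where $\|\cdot\|$ is the $L^2$ norm over all randomness.

Let $E$ be the set of uncolored questions assigned to $i$, and let $d'=|E|\ge(1-4\lambda)d$. Take
$$U=\frac1{d'}\sum_{j\in E}\mathbf 1\{N_j\ge1\}(w_{ij}-g_j^0).$$
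Given $G$ and $\Omega$, uncolored answers are independent of colored ones. So (8) gives $\mathbb E_wU=0$ for every $u$. With $e_j=g_j^0-P_{ij}$, we have $\mathrm{alg}_i+U-\mathrm{opt}_i=V_1+V_2+V_3$, where
$$V_1=\frac1{d'}\sum_{j\in E}(w_{ij}-P_{ij}),\qquad V_2=\frac1m\sum_{j\in Q}e_j-\frac1{d'}\sum_{j\in E}e_j,$$
$$|V_3|\le\mathbf 1\{\xi_i\ne\xi_i^0\}+\frac1{d'}\sum_{j\in E}\mathbf 1\{N_j=0\}.$$

Let $Q'$ be the set of questions not joined to $i$ by a colored edge. Then $m-|Q'|\le4\lambda d$, so $|Q'|\ge(1-4\lambda)m\ge m/2$. Condition on the colored edges, their answers, the orders and $\xi_i^0$. This fixes $d'$ and all $e_j$ and $N_j$, and leaves $E$ a uniform $d'$-subset of $Q'$. Hence
$$\|V_1\|^2\le\frac{v_i}{(1-4\lambda)^2d},\qquad\|V_3\|^2\le e^{-cK},$$
where the second bound uses (9) and Lemma 9.

Put $\bar e=\frac1m\sum_je_j^2$. The conditional variance of $V_2$ is at most $4\bar e/d$. Its conditional mean is the difference between the averages of $e_j$ over $Q$ and over $Q'$. By Cauchy–Schwarz, the square of this difference is at most $\bar e\,(m-|Q'|)/|Q'|\le\bar e\,d/m$. So (9) gives
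$$\|V_2\|^2\le\Big(\frac4d+\frac dm\Big)\frac C\kappa\le\frac Cd\Big(\frac1\kappa+\frac d{\min(n,m)}\Big).$$

Note that $v_i\ge\eta/2$ and $d\le n$. First choose $\lambda$ so that $(1-4\lambda)^{-2}\le1+\varepsilon/2$. Then take the constant in $\kappa\ge C\log n$ large and the constant in $d\le c\min(n,m)$ small. This makes $\|V_2\|^2$ and $\|V_3\|^2$ arbitrarily small fractions of $v_i/d$. The triangle inequality completes the proof. ∎

**Remark (Running Time).** The expected number of paths of length at most $2L$ from a student in a block is polynomial, because $(p^2nm')^L\le(a_1a_2)^{2L}\le(na_1a_2)^2$. Enumerating cells and audit sets then computes the raw and calibrated rules in expected time $4^K\mathrm{poly}(n,m)$.

If $K$ is much larger than $\log(nd)$, apply Section 3.3 separately to groups of $C\log(nd)$ blocks and add the raw scores. The groups are independent given $G$ and $\Omega$. Independent sums preserve equality and dominance of distributions, and the total simulated length is still of order $K$. Theorems 4 and 10 therefore hold in expected polynomial time, with $(nd)^{-10}$ added to their exponential bounds. Equity remains exact. We do not claim polynomial time for the deterministic rule.

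### 4.3 Impossibility for Short Exams

The next theorem applies to arbitrary designs. Some restriction on the design is needed, since a question given to everyone can be graded equitably on its own.

**Theorem 12 (Impossibility).** *Let $G$ be any task assignment graph in which each student has at most $d$ questions and each question goes to at most $n/2$ students. Draw the difficulties independently and uniformly from $[0,\alpha]$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, the following holds for every $\varepsilon\ge0$ and every grading rule, even one that knows the difficulties.*

*Suppose that, for all abilities in $[0,\alpha]$, any two students of equal ability have expected grades within $\varepsilon$. Then, for all abilities in $[0,\alpha]$ and all students $i,i'$,*
$$\big|\mathbb E_w[\mathrm{alg}_i]-\mathbb E_w[\mathrm{alg}_{i'}]\big|\le C^d\beta^{-2}\big(\varepsilon+n^{-1/2}\big).$$

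In a large class, a grade can depend appreciably on only a few classmates. A typical pair of students is then in Lord's situation. Their expected grades are rational functions of $e^{\text{ability}}$ with different poles, and such functions can be close only if the unshared poles have small residues.

*Proof.* Fix the rule and the merits. We may assume that the difficulties are distinct. Let $N(l)$ be the set of questions of student $l$, and let $w_l$ be her answer sheet. The sheets are independent. Each has at most $2^d$ values, and each value has probability at least $\eta^d$. Put $I(l,l)=0$, and for $l'\ne l$ put
$$I(l,l')=\max_{a,a'}\big|\mathbb E[\mathrm{alg}_l\mid w_l=a,w_{l'}=a']-\mathbb E[\mathrm{alg}_l\mid w_l=a]\big|.$$
For fixed $l$ and $a$, view the differences as functions of $w_{l'}$. They are projections of a $[0,1]$-valued variable onto mutually orthogonal subspaces, so their squared norms sum to at most $1$. Thus $\sum_{l'}I(l,l')^2\le(2/\eta)^d$, and
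$$\frac1n\sum_{l'}I(l,l')\le\iota:=(2/\eta)^{d/2}n^{-1/2}.\tag{10}$$

Let $\varphi_l(\theta)$ be the expected grade of $l$ when her ability alone is replaced by $\theta\in[0,\alpha]$. Also changing the ability of $l'$ moves this expectation by at most $I(l,l')$. Setting both abilities to $\theta$ gives
$$|\varphi_l(\theta)-\varphi_{l'}(\theta)|\le e(l,l'):=\varepsilon+I(l,l')+I(l',l).\tag{11}$$
Setting only the ability of $l$ to $u_i$ gives
$$|\mathbb E_w[\mathrm{alg}_i]-\varphi_l(u_i)|\le\varepsilon+I(i,l).\tag{12}$$

Put $x=e^\theta$ and $y_j=e^{u_j}$. The function $\varphi_l$ is a polynomial in $x$ of degree at most $|N(l)|$, divided by $\prod_{j\in N(l)}(x+y_j)$. Hence
$$\varphi_l=c_l+\sum_{j\in N(l)}\frac{c_{lj}}{x+y_j},$$
and its oscillation on $[0,\alpha]$ is at most $\sum_j|c_{lj}|$.

Suppose $j\in N(l)\setminus N(l')$. Write
$$\varphi_l-\varphi_{l'}=\frac{F(x)}{\prod_{k\in N(l)\cup N(l')}(x+y_k)},\qquad\deg F\le2d.$$
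Its residue at $-y_j$ is $c_{lj}$. By (11), $|F|\le(2e^\alpha)^{2d}e(l,l')$ on $[1,e^\alpha]$. Chebyshev's bound says that a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^k$ at real $|x|\ge1$. After rescaling, it gives $|F(-y_j)|\le C^de(l,l')$. Since $|y_k-y_j|\ge|u_k-u_j|$,
$$|c_{lj}|\le C^de(l,l')\,\Gamma(l,l',j),\qquad\Gamma(l,l',j)=\prod_{k\in(N(l)\cup N(l'))\setminus\{j\}}|u_k-u_j|^{-1}.\tag{13}$$

Now choose $l$ uniformly at random. For each $j\in N(l)$, choose $l_j$ uniformly among the at least $n/2$ students who were not asked $j$. Put
$$Y=\sum_{j\in N(l)}\Gamma(l,l_j,j)^{1/2},\qquad Z=I(i,l)+I(i',l)+\sum_{j\in N(l)}\big(I(l,l_j)+I(l_j,l)\big).$$
Given $u_j$, the factors $|u_k-u_j|^{-1/2}$ are independent with mean at most $4/\sqrt\alpha$. So the mean of $Y$ over difficulties and choices is at most $C^d$. By Markov's inequality, with probability at least $1-\beta$ over the difficulties, the mean of $Y$ over the choices is at most $C^d/\beta$. This event involves neither the rule nor the abilities. Assume that it holds.

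By (10), the mean of $Z$ over the choices is at most $(2+4d)\iota$. So some choice has both $Y\le3C^d/\beta$ and $Z\le3(2+4d)\iota$. For this choice, (12) and (13) give
$$\big|\mathbb E_w[\mathrm{alg}_i]-\mathbb E_w[\mathrm{alg}_{i'}]\big|\le2\varepsilon+Z+C^d(\varepsilon+Z)Y^2.$$
This is the claimed bound after enlarging $C$. ∎

**Corollary 13 (Threshold).** *Let $n\to\infty$ with $m\ge8d$. Let $G\sim\mathcal B(n,m,d)$, and let the difficulties be independent and uniform on $[0,\alpha]$.*

1. *If $\Delta\le c\log n$, then with probability tending to $1$, every rule that is equitable in expectation on $G$ gives all students expected grades within $n^{-1/4}$ of each other, for all abilities in $[0,\alpha]$.*
2. *If $\Delta\ge C\log n$, the raw rule is equitable and envy-free. For any abilities in $[0,\alpha]$, with probability tending to $1$, every student $i$ has expected grade within $1/n$ of $f(u_i-u_o)$.*

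*Proof.* Part 2 follows from Theorem 4 and Markov's inequality. Part 1 has two cases.

Suppose $d\le c\log n$. Some question goes to more than $n/2$ students with probability at most $m2^n(d/m)^{n/2}\le4d\,2^{1-n/2}$, which tends to $0$. Apply Theorem 12 with $\varepsilon=0$ and $\beta=n^{-1/16}$, taking $c$ small enough that $C^d\le n^{1/8}$.

Suppose instead that $nd^2/m\le c\log n$, with $c\le1/4$. Two given students have no common question with probability
$$\tau=\prod_{k=0}^{d-1}\Big(1-\frac d{m-k}\Big)\ge1-\frac{d^2}m,$$
which tends to $1$. Let $X$ count the students who share no question with anyone. For large $n$, $\mathbb EX=n\tau^{n-1}\ge\sqrt n$. A student avoids $2d$ given questions with probability at most $\tau^2$. Hence
$$\mathbb EX^2\le\mathbb EX+n^2\tau^{2n-3}=\mathbb EX+(\mathbb EX)^2/\tau,$$
and $X>0$ with probability tending to $1$.

Let $l$ be a student counted by $X$. Adding a constant to $u_l$ and to the difficulties of her questions does not change the law of the answers. We can thus make $u_l$ equal to any other $u_i$. Equity then forces $\mathbb E_w[\mathrm{alg}_i]=\mathbb E_w[\mathrm{alg}_l]$ for every $i$. ∎

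Finally, our positive results depend on all questions having the same discrimination. With generic discriminations, no exam length helps two students whose questions are disjoint.

**Theorem 14 (Unequal Discriminations).** *Suppose $\Pr[w_{ij}=1]=f(b_j(u_i-u_j))$, where the $b_j>0$ are linearly independent over the rationals. If students $i$ and $i'$ have no common question, then any rule that is equitable in expectation gives them the same expected grade, whatever their abilities.*

*Proof.* Fix all other merits, and let $H(a,a')=\mathbb E[\mathrm{alg}_i-\mathrm{alg}_{i'}\mid w_i=a,w_{i'}=a']$. This does not depend on $u_i$ or $u_{i'}$. Set both abilities to $\theta$ and clear denominators. Equity says that, for all $\theta$,
$$\sum_{a,a'}H(a,a')\exp\Big(\sum_{j\in N(i)}a_jb_j(\theta-u_j)+\sum_{j\in N(i')}a'_jb_j(\theta-u_j)\Big)=0.$$
The coefficients of $\theta$ in the exponents are distinct, so $H$ vanishes identically. ∎

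## 5 Conclusions

Under the Rasch model with bounded merits, a randomized exam can be graded with exact ex-post equity once each student shares a sufficiently large logarithmic number of questions with the class. The difficulties need not be known, and the exam result graph need not be strongly connected. Below a logarithmic number, equity forces expected grades to be essentially independent of ability. Above the threshold, when questions are also answered by logarithmically many students on average, equity is compatible with exponentially small bias. For short exams, equity of expected grades is also compatible with the Cramér–Rao error.

Our constants are large, and the rules are not proposed for classroom use as they stand. The sharp constant in the threshold is open. We do not know whether equity of whole distributions can be combined with the Cramér–Rao constant, or whether the deterministic rule can be computed in polynomial time. Equity here concerns each student's own grade distribution, as in Lord's definition. Exact fairness of class ranks involves the joint distribution of grades and remains open.
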